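# A note on bootstrap large deviations and Hölder's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton (1993) showed that the bootstrap mean almost surely has the same large deviation rate as the sample mean. He assumed i.i.d. centered, nondegenerate data with a moment generating function finite near the origin, and a positive threshold that is the mean of a conjugate distribution. Adapting a device of Janson and Warnke, we prove his theorem from the strong law, one use of Markov's inequality and one use of Hölder's inequality. No large deviation theorem or change of measure is needed. Truncation then extends the result to any distribution on the line and any threshold exceeded with positive probability.

## 1 Bootstrap tail probabilities

Let $X_1,X_2,\ldots$ be independent real random variables with common distribution $P$, and write $P_n$ for the empirical measure of the first $n$. Given the data, draw $Y_{n,1},\ldots,Y_{n,m}$ independently from $P_n$, and call their average $\bar Y_n$. The size $m=m_n$ may be any sequence of positive integers tending to infinity; Efron's (1979) bootstrap has $m=n$. We study

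$$q_n=P(\bar Y_n>a\mid X_1,\ldots,X_n).$$

Our assumptions are those of Newton (1993). The distribution $P$ is nondegenerate with mean $0$, its moment generating function (MGF) $\psi(t)=Ee^{tX_1}$ is finite on $(-b,b)$ for some $b>0$, and the threshold belongs to

$$A=\{a>0:\ a=\psi'(t)/\psi(t)\text{ for some }t\in(-b,b)\}.$$

For the sample mean $\bar X_n$, the theorem of Cramér (1938) and Chernoff (1952) gives

$$P(\bar X_n>a)^{1/n}\to\rho(a)=\inf_{t\ge0}e^{-at}\psi(t). \tag{1}$$

Newton found that resampling preserves this limit.

**Theorem 1 (Newton, 1993)** *With these assumptions on $P$, if $a\in A$ and $m=m_n\to\infty$, then*

$$q_n^{1/m}\to\rho(a)\qquad a.s.[P].$$

The difficulty is the lower bound. Newton takes it from the large deviation theorem of Sievers (1969) and Plachky and Steinebach (1975), whose hypothesis he checks with the strong law and a convergence theorem for convex functions. Li, Rosalsky and Al-Mutairi (2002) obtain a large deviation principle for the bootstrap mean from Bolthausen's theorem on sums in Banach spaces. For bootstrap empirical measures, see Newton (1996), Trashorras and Wintenberger (2014), and the references there.

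The usual direct route to such a lower bound passes to a conjugate distribution. It confines the mean to a window above $a$ by controlling both tails, bounds the likelihood ratio on the window, and finally shrinks the window. Theodosopoulos (2005, Theorem 2.1) and Zhang and Zhou (2020, Lemma 1) give finite-sample bounds of this kind. Cerf and Petit (2011) instead prove Cramér's theorem by superadditivity and convex duality. Their argument concerns a fixed distribution, so the bootstrap would need a further step.

The proof in Section 3 has no conjugate distribution, window or duality. Its lower bound is the single line (4), which involves the empirical MGF at three fixed points, so the ordinary strong law handles the resampling. It does not use (1). Indeed, with $P$ in place of $P_n$, it proves (1).

The method is borrowed. Janson and Warnke (2016, Section 2.2) apply Hölder's inequality, with exponent tending to one, to a truncated Laplace transform in order to bound from below the lower tail of a sum of dependent indicators. That is the second inequality in (4), a relative of the Paley–Zygmund inequality. The first inequality in (4) is a form of the Chernoff bound used on one side of the window in the usual route. We claim no novelty for these inequalities or for combining them. Our observation is that, anchored at the minimizer in (1), they prove Theorem 1 with no further estimate. We know of no earlier proof of the theorem along these lines.

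With a truncation, the same argument removes the moment assumptions.

**Theorem 2** *Let $P$ be any distribution on the line, and let $a$ be a real number with $P(X_1>a)>0$. If $m=m_n\to\infty$, then*

$$q_n^{1/m}\to\inf_{t\ge0}e^{-at}\psi(t)\qquad a.s.[P],$$

*where $\psi$ may take the value $+\infty$.*

We record the consequence for likelihoods and then give the proofs. The proof of Theorem 1 uses neither Theorem 2 nor Section 2.

## 2 An application to likelihoods

Suppose the data have density $f_{\theta_0}$, and let $f_\theta$ be a competing density with respect to the same measure. Put

$$Z_i=\log\frac{f_\theta(X_i)}{f_{\theta_0}(X_i)},\qquad L_n^*(\theta)=\sum_{i=1}^m\log f_\theta(Y_{n,i}).$$

The difference $L_n^*(\theta)-L_n^*(\theta_0)$ is the sum of a bootstrap sample from $Z_1,\ldots,Z_n$. Theorem 2 with $a=0$ therefore gives the following form of Newton's corollary.

**Corollary 1** *If $Z_1$ is almost surely finite, $P(Z_1>0)>0$ and $m=m_n\to\infty$, then*

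$$P\big(L_n^*(\theta)>L_n^*(\theta_0)\mid X_1,\ldots,X_n\big)^{1/m}\to\inf_{t\ge0}Ee^{tZ_1}\qquad a.s.[P_{\theta_0}].$$

Both conditions on $Z_1$ hold when the two distributions are distinct and their densities are positive on the same set. Newton's statement omits the second condition, but some such proviso is needed. If $Z_1\le0$ almost surely, the probability on the left is zero, while the infimum equals $P(Z_1=0)$.

## 3 Proof of Theorem 1

Write $\rho=\rho(a)$ and $M(t)=Ee^{t(X_1-a)}=e^{-at}\psi(t)$. The function $M$ is convex on the line, with $+\infty$ allowed, and is differentiable and strictly convex on $(-b,b)$. Since $a\in A$, we have $M'(s)=0$ for some $s\in(-b,b)$, and $s>0$ because $M'(0)=-a<0$. Hence

$$\rho=M(s)<M(t)\qquad\text{for } s<t<b. \tag{2}$$

Let $E^*$ denote expectation given the data, and let $S=\sum_{i=1}^m(Y_{n,i}-a)$, so that $q_n=E^*1_{\{S>0\}}$. For each fixed $t\in[0,b)$, conditional independence and the strong law give

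$$E^*e^{tS}=M_n(t)^m,\qquad M_n(t)=\frac1n\sum_{i=1}^ne^{t(X_i-a)}\to M(t)\quad a.s. \tag{3}$$

By Markov's inequality, $q_n\le M_n(s)^m$. Thus $\limsup q_n^{1/m}\le\rho$ almost surely.

For the lower bound, fix $s<t<u<b$. On $\{S\le0\}$ we have $e^{tS}\le e^{sS}$. This fact, followed by Hölder's inequality with exponents $u/t$ and $u/(u-t)$, gives

$$M_n(t)^m-M_n(s)^m\ \le\ E^*\big(e^{tS}1_{\{S>0\}}\big)\ \le\ M_n(u)^{mt/u}\,q_n^{(u-t)/u}. \tag{4}$$

By (2) and (3), almost surely $M_n(s)\to\rho$ while $M_n(t)$ has a larger limit. Since $m\to\infty$, the left side of (4) is $(1-o(1))M_n(t)^m$, which exceeds $M(s)^m$ for large $n$. Solving for $q_n^{1/m}$ yields

$$\liminf_{n\to\infty}q_n^{1/m}\ \ge\ M(s)\left(\frac{M(s)}{M(u)}\right)^{t/(u-t)}\qquad a.s. \tag{5}$$

Take $t=s+1/k$ and $u=s+2/k$ for large integers $k$; this involves only countably many null sets. Because $M'(s)=0$, the right side of (5) is

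$$\rho\,\big(1+o(1/k)\big)^{sk+1},$$

which tends to $\rho$ as $k\to\infty$. ∎

*Remark.* One null set serves for all $a\in A$. Apply the theorem to rational $a$, and note that $q_n$ is monotone in $a$, while $\log\rho(a)$ is finite and concave, hence continuous, on the open interval $A$.

## 4 Proof of Theorem 2

Keep the notation $M$, and let $\rho=\inf_{t\ge0}M(t)$. For each $t\ge0$ with $M(t)<\infty$, Markov's inequality and the strong law give $\limsup q_n^{1/m}\le M(t)$ almost surely. A minimizing sequence of such $t$ gives the upper bound.

For a positive integer $K$, replace each observation $x$ by $\min(x,a+K)$, in both the data and the bootstrap sample. This cannot increase $q_n$, and it replaces $M$ by

$$G_K(t)=E\exp\{t\min(X_1-a,K)\}.$$

This function is finite and continuous on $[0,\infty)$ and differentiable on $(0,\infty)$. Since $P(X_1>a)>0$, it is strictly convex and tends to infinity. It therefore has a unique minimizer $s_K\ge0$.

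The derivation of (5) needed only $0\le s<t<u$, finiteness of $M$ at these points, and $M(s)<M(t)$. So (5) holds with $G_K$ and $s_K$ in place of $M$ and $s$. If $s_K>0$, then $G_K'(s_K)=0$ and we let $k\to\infty$ as before. If $s_K=0$, the exponent $s_Kk+1$ equals $1$ and continuity suffices. In either case,

$$\liminf_{n\to\infty} q_n^{1/m}\ge G_K(s_K)\qquad a.s.$$

The $s_K$ are bounded, because $G_1(s_K)\le G_K(s_K)\le G_K(0)=1$ and $G_1$ tends to infinity. Along a subsequence with $s_K\to s_*$, Fatou's lemma gives $\liminf_K G_K(s_K)\ge M(s_*)\ge\rho$. ∎
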